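# Sliding Mode Control of Quantum Systems with Control Between Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long an uncertain quantum system can be kept in a sliding mode domain between projective measurements when an error-free open-loop control acts in the meantime. The uncertainty is a bounded Hamiltonian that may vary arbitrarily fast. For a two-level system whose transverse uncertainty ranges over a centred segment or regular polygon, and for an allowed failure probability $p_0<1/2$, we find the exact longest period among controls that preserve the sliding mode. An explicit smooth control attains it. For a segment, this period is more than $\pi/2$ times the general period of Dong and Petersen, and it strictly exceeds their single-axis period, which is optimal without control. In any finite dimension, with unrestricted control amplitude, we also determine the optimal period asymptotically as $p_0\to0$, for every compact uncertainty set whose coupling out of the sliding mode has positive mean width. In particular, embedding the two uncertain levels in $d$ levels lengthens the general period by a factor of order $\sqrt d$.

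## I. INTRODUCTION

Holding a quantum system near a prescribed state is a basic task in state preparation and quantum information processing. Frequent measurement does this through the Zeno effect, but measurements are costly. It is therefore useful to know how rarely one can measure while tolerating a given class of uncertainties.

Dong and Petersen treated this question by sliding mode control [1], [2]. In [1], a two-level system with free Hamiltonian $I_z$ starts in $|0\rangle$, and the probability of finding it in $|1\rangle$ must not exceed $p_0$. For uncertainties $\epsilon_x(t)I_x+\epsilon_y(t)I_y$ with $\epsilon_x^2+\epsilon_y^2\le\epsilon^2$, their first theorem guarantees the period $T^{(1)}$ below. For a single uncertain axis and $p_0\le\epsilon^2/(1+\epsilon^2)$, their second theorem gives $T^{(2)}$:

$$T^{(1)}=\frac{\arccos(1-2p_0)}{\epsilon},\qquad T^{(2)}=\frac{\arccos[1-2(1+\epsilon^{-2})p_0]}{\sqrt{1+\epsilon^2}}.\tag{1}$$

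Later work added uncertainty in the free Hamiltonian and during recovery [3], and decoherence [4]. The closed-system period in [4] is still $T^{(1)}$.

In [1] and [4] the control is switched off after a successful measurement. The worst uncertainty then solves a minimum-time problem. Such problems have been analysed in depth by Boscain and Mason [5], and subsequently for two bounded fields [6] and for a one-sided field [7]. This approach cannot lengthen either period in (1), because each is attained by an admissible uncertainty.

The formulation in [1] nevertheless assumes that arbitrary unitary controls are available. Using control to suppress errors is the idea of dynamical decoupling [8] and of decay control by modulation [9]. Recent results include worst-case fidelity bounds [10] and time-optimal first-order cancellation of static errors [11]. Random decoupling [12] handles rapidly varying errors on average over the control. Here the guarantee must hold for every bounded signal, including one tailored to the control, so the uncertainty cannot be cancelled.

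We quantify how much control still helps. Theorem 1 extends the first theorem of [1] to any finite dimension and any compact uncertainty set, with a converse as $p_0\to0$. Theorem 2 gives explicit two-sided bounds for two models. The main result, Theorem 3, solves the minimax problem exactly for mode-preserving controls, regular polygonal uncertainty sets and $p_0<1/2$. It covers the single-axis class of [1].

Two earlier ideas are used. The construction for Theorem 1 is an averaging argument for a fast oscillating control system, in the spirit of [13]. The extremal sets in Theorem 3 are intersections of congruent spherical caps, a choice suggested by the role of lenses in reverse isoperimetric problems [14], [15]. No theorem from these papers is needed.

Section II states the problem. Section III presents the periods and an example, Section IV contains the proofs, and Section V concludes. The Appendix compares the new period with (1).

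## II. SLIDING MODES AND THE HOLDING PROBLEM

### A. Control Model

With $\hbar=1$, the state $\psi\in\mathbb C^d$ obeys

$$i\dot\psi=(H_0+H_u(t)+H_\Delta(t))\psi .$$

The control $H_u$ is an integrable Hermitian function chosen in advance. The uncertainty $H_\Delta$ is any measurable function with values in a known nonempty compact set $\mathcal K$ of Hermitian matrices. The *nominal propagator* $U(t)$ is generated by $H_0+H_u$.

In the *two-level model*, $I_k=\sigma_k/2$, $H_0=I_z$, $H_u=\sum_k u_kI_k$ and $H_\Delta=\epsilon_xI_x+\epsilon_yI_y$. The vector $\omega=(\epsilon_x,\epsilon_y,0)$ lies in a compact convex subset $K$ of the horizontal plane. With $N=(0,0,1)$, the Bloch vector satisfies

$$\dot x=(N+u+\omega)\times x .$$

We write $L(K)$ for the perimeter of $K$, counting a segment twice.

### B. Sliding Modes

The sliding mode is the range of a projector $P\ne0,I$ commuting with $H_0$. Put $Q=I-P$. For $0<p_0<1$, define the sliding mode domain $\mathcal D$ and the angle $\theta$ by

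$$\mathcal D=\{\psi:\|Q\psi\|^2\le p_0\},\qquad \theta=\arccos(1-2p_0)=2\arcsin\sqrt{p_0}.$$

In the two-level model, $P=|0\rangle\langle0|$ and $\mathcal D$ is the spherical cap of radius $\theta$ about $N$.

A control is *mode-preserving* if it commutes with $P$. These are the controls under which the nominal system stays in the sliding mode. For two levels, this means $u_x=u_y=0$.

### C. Problem Statement

A control *guarantees the period* $T$ if $\psi(t)\in\mathcal D$ on $[0,T]$ for every initial state in the sliding mode and every uncertainty. Let $T^*$ be the supremum of the periods guaranteed by arbitrary controls, and let $T_S^*$ be the supremum over mode-preserving controls. Since the zero control is mode-preserving, every period valid for the uncontrolled system is at most $T_S^*$.

## III. SLIDING MODE CONTROL BASED ON MODULATION AND PROJECTIVE MEASUREMENTS

### A. General Scheme

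1. Prepare a state in the sliding mode.
2. Apply a control that guarantees the period $T$.
3. Measure $\{P,Q\}$. After the outcome $P$, repeat step 2. After the outcome $Q$, which has probability at most $p_0$, return to step 1.

Preparation is treated in [1]–[3], and we consider only step 2. The control keeps turning the directions in which the uncertainty can move the state. Leakage then accumulates at a rate governed by a mean width of $\mathcal K$.

### B. Design of the Control and the Measurement Period

Let $f$ and $g$ be independent uniformly distributed unit vectors in the ranges of $P$ and $Q$. Define

$$w=\mathbb E\,\max_{V\in\mathcal K}\operatorname{Im}\langle g|V|f\rangle .$$

**Theorem 1.** *Suppose $w>0$. For $0<p_0<1$, every period $T<\theta/(2w)$ is guaranteed by some bounded mode-preserving control. There are constants $C,p_1>0$, depending only on $\mathcal K$ and $P$, such that for $p_0\le p_1$,*

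$$\frac{\theta}{2w}\le T_S^*\le T^*\le\frac{\theta}{2w}\,(1+C\sqrt{p_0}).$$

For two specific models the upper bound can be made explicit.

**Theorem 2.** *(a) In the two-level model with $L(K)>0$ and $p_0<1/2$,*

$$\frac{2\pi\theta}{L(K)}\le T_S^*\le T^*\le\frac{2\pi\tan\theta}{L(K)}.$$

*(b) Let $d\ge2$ and $P=|0\rangle\langle0|$. Let the uncertainty be $\epsilon_xI_x+\epsilon_yI_y$ on the levels $|0\rangle,|1\rangle$ and zero on the others, with $\epsilon_x^2+\epsilon_y^2\le\epsilon^2$ and $\epsilon>0$. Put $c_d=\Gamma(\frac32)\Gamma(d-1)/\Gamma(d-\frac12)$. For $p_0<1/4$,*

$$\frac{T^{(1)}}{c_d}\le T_S^*\le T^*\le\frac{2\sqrt{p_0}}{\epsilon\,c_d\,(1-4p_0)\sqrt{1-p_0}}.$$

*Both lower bounds hold for all $0<p_0<1$.*

*Remark 1.* The lower bound in (a) equals $T^{(1)}$ for the disc of radius $\epsilon$, and is strictly larger for every proper compact convex subset with $L(K)>0$. Part (b) gives a gain for the full disc: $1/c_3=3/2$ and $1/c_d\sim2\sqrt{d/\pi}$. In both parts the ratio of the bounds is $1+O(p_0)$, uniformly in $K$ and $d$. The controls used for these lower bounds are fast, and we give no uniform bound on their amplitude.

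We now state the exact result. For $n\ge2$, let $K_n$ be a regular $n$-gon centred at the origin with circumradius $\epsilon>0$. The segment $K_2$ is the single-axis class of [1], and $K_4$ describes equal independent bounds on two axes.

Let $p_0<1/2$ and $\kappa=\cos(\pi/n)$. The equation

$$F(a,b):=\cos a\cos b-\kappa\sin a\sin b=\cos\theta\tag{2}$$

defines a decreasing curve in $[0,\theta]^2$ from $(0,\theta)$ to $(\theta,0)$. Along it, put

$$A=\tan a,\qquad B=\tan b,\qquad \ell=\sqrt{A^2+B^2+2\kappa AB}.$$

**Theorem 3.** *In the two-level model with $K=K_n$ and $0<p_0<1/2$,*

$$T_S^*=\tau_n:=\frac2\epsilon\int_0^\theta\frac{B}{\ell}\,da .\tag{3}$$

*The period $\tau_n$ is guaranteed by $u_x=u_y=0$ and*

$$u_z=-1+\frac{\epsilon\sin(\pi/n)}{\ell}\left(2+\frac{AB\,[2AB+\kappa(A^2+B^2)]}{\ell^2}\right),\tag{4}$$

*where*

$$\dot a=\epsilon\,\frac{B+\kappa A}{\ell},\qquad \dot b=-\epsilon\,\frac{A+\kappa B}{\ell},\qquad a(0)=0,\quad b(0)=\theta.\tag{5}$$

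*Remark 2.* The Appendix shows that $\tau_2>\frac\pi2T^{(1)}$, that $\frac\pi2T^{(1)}>T^{(2)}$ whenever $T^{(2)}$ is defined, and that $\tau_2/T^{(1)}\to2$ as $p_0\to1/2$. For small $p_0$, most of this gain is available from a constant control: retuning the level splitting in the second theorem of [1] gives $\pi\sqrt{p_0}/\epsilon$. Theorem 3 improves on that value and shows that no modulation $u_z$, however strong or fast, does better than (4).

**Table I.** Summary of the periods.

| Uncertainty | Period (supremum) | Optimality proved |
|---|---|---|
| Compact $\mathcal K$, $w>0$ | $\theta/(2w)$ | all controls, as $p_0\to0$ |
| Planar $K$, two levels | $2\pi\theta/L(K)$ | all controls, within $1+O(p_0)$ |
| Disc, $d$ levels | $T^{(1)}/c_d$ | all controls, within $1+O(p_0)$ |
| $K_n$, two levels, $p_0<1/2$ | $\tau_n$ | exact, mode-preserving controls |

### C. A Numerical Example

Take $p_0=0.01$ and $\epsilon=0.2$, as in [1], so that $T^{(1)}\approx1.002$ and $T^{(2)}\approx1.049$. For a single uncertain axis, (3) gives $\tau_2\approx1.575$, about 50% above the uncontrolled optimum. The control (4) reduces to $u_z=2\epsilon\tan^2\theta/\ell^3-1$, which stays between $0.96$ and $1.01$. By Theorem 2(a), no open-loop control can guarantee $1.595$.

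For the disc with one additional level, Theorem 2(b) gives $1.502<T^*<1.571$.

## IV. PROOFS OF THE THEOREMS

We prove Theorem 3 first, in four steps: (I) construct a moving invariant set for the control (4); (II) establish a slope estimate for intersections of caps; (III) evaluate an integral; (IV) apply the slope estimate to the safe sets of an arbitrary mode-preserving control. Theorems 1 and 2 are proved afterwards.

Write $e_\phi=(\cos\phi,\sin\phi,0)$, $e'_\phi=N\times e_\phi$ and $c=\cos\theta$. For $x$ in the open northern hemisphere, $\hat x=x/(x\cdot N)-N$ is its central projection to the horizontal plane. For a set, $|\cdot|$ denotes Lebesgue measure.

We use two standard facts [16]. If $k(\phi)=\max_{\omega\in K}\omega\cdot e'_\phi$, then $\int_0^{2\pi}k\,d\phi=L(K)$, and $k+k''$ is a nonnegative measure.

### A. Proof of Theorem 3

**Lemma 4.** *The control (4) guarantees the period $\tau_n$.*

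*Proof.* The vector field (5) is tangent to the curve (2), does not vanish on it, and satisfies $B\dot a-A\dot b=\epsilon\ell$. Since the curve is symmetric in $a$ and $b$, it is traversed in time exactly $\tau_n$.

Let $\delta=\arg(A+Be^{i\pi/n})\in[0,\pi/n]$. Then

$$\dot b=-\epsilon\cos\delta,\qquad \ell\sin\delta=B\sin\frac\pi n,\qquad \dot\delta=\frac{A\dot B-B\dot A}{\ell^2}\sin\frac\pi n .$$

Substituting (5) shows that (4) reads $1+u_z=\epsilon\sin(\pi/n)/\ell-\dot\delta$. Consequently $(1+u_z+\dot\delta)\sin b=\epsilon\cos b\sin\delta$.

Write the vertices of $K_n$ as $\omega_j=\epsilon e'_{\phi_j}$, where $\phi_j=\phi_0+2\pi j/n$. Set $\chi_j=\phi_j-\delta$ and $m_j=\cos b\,N-\sin b\,e_{\chi_j}$. The preceding identities give

$$\dot m_j=\epsilon\cos\delta\,(\sin b\,N+\cos b\,e_{\chi_j})+\dot\delta\sin b\,e'_{\chi_j}=((1+u_z)N+\omega_j)\times m_j .$$

Along any trajectory, therefore,

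$$\frac{d}{dt}(x\cdot m_j)=(\omega_j-\omega)\cdot(m_j\times x).\tag{6}$$

We claim that the right side of (6) is nonnegative whenever $x$ has polar angle at most $a$ and azimuth within $\pi/n$ of $\chi_j$. The horizontal part of $m_j\times x$ is a positive multiple of $N\times y$, where $y=\hat x+Be_{\chi_j}$. Since $\|\hat x\|\le A$ and $\pi/n\le\pi/2$, either $y=0$ or the angle between $y$ and $e_{\chi_j}$ is at most

$$\arg(B+Ae^{i\pi/n})=\pi/n-\delta .$$

In the latter case $y$ is within $\pi/n$ of $e_{\phi_j}$. Thus $\omega_j$ maximizes $\omega\cdot(N\times y)$ over $K_n$, which proves the claim.

Now start a trajectory at $N$ at a time $t_0\in(0,\tau_n)$. Let $\alpha(t)$ be its polar angle and let $\mu=\min_jx\cdot m_j$. Then $\mu(t_0)\ge c$. The minimum is attained by an index whose $\chi_j$ is within $\pi/n$ of the azimuth of $x$, so $\mu\le F(\alpha,b)$.

Apply the claim to the point with the same azimuth as $x$ and polar angle $\min(\alpha,a)$. By (6), almost everywhere,

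$$\dot\mu\ge-2\epsilon(\alpha-a)_+ .$$

For $a\le\alpha\le\pi/2$ we also have

$$c-\mu\ge F(a,b)-F(\alpha,b)\ge c\sin a(t_0)\,(\alpha-a).$$

Gronwall's inequality, applied to $(c-\mu)_+$, gives $\mu\ge c$ as long as $\alpha\le\pi/2$. This forces $\alpha\le a\le\theta<\pi/2$, so the conclusion persists until $\tau_n$. Letting $t_0\to0$ and using continuous dependence completes the proof. ∎

For the converse, put

$$\beta(\eta,\lambda)=\arctan(\sin\lambda\cot\eta),\qquad \Sigma(\eta,\lambda)=\beta(\eta,\lambda)+\beta(\theta-\eta,\lambda).$$

Given $\phi,\eta,\gamma$, let $\zeta=\sin\gamma\,e'_\phi+\cos\gamma\,N$ and define

$$r=\sin\eta\,e_\phi+\cos\eta\,\zeta,\qquad m=-\sin(\theta-\eta)\,e_\phi+\cos(\theta-\eta)\,\zeta .\tag{7}$$

Note that $r\cdot m=c$.

**Lemma 5.** *Let $W\subset\mathcal D$ be an intersection of closed caps of radius $\theta$. Suppose that $W$ contains $N$ and is invariant under rotation through $2\pi/n$ about $N$. Put $\xi(\phi)=\arcsin\max_{x\in W}e_\phi\cdot x$.*

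*Suppose $\xi(\phi)=\eta\in(0,\theta)$, and write a maximizer as $r$ in (7), with $|\gamma|<\pi/2$. Then $\xi'(\phi)=\sin\gamma$, and on the circle of directions,*

$$|\{\xi>\eta\}|\ge2n\,\beta(\eta,|\gamma|),\qquad |\{\xi<\eta\}|\ge2n\,\beta(\theta-\eta,|\gamma|).\tag{8}$$

*Proof.* We first show, by a multiplier argument of Fritz John type, that the cap of radius $\theta$ about $m$ contains $W$.

Write $m=cr+\sin\theta\,\nu$. Then $\nu$ is the unit tangent vector at $r$ pointing away from $e_\phi$. Let $M$ be the compact set of centres of all caps of radius $\theta$ containing $W$. Let $\mathcal N$ be the set of unit tangent vectors $\nu'$ at $r$ with $cr+\sin\theta\,\nu'\in M$.

The convex hull of $\mathcal N\cup\{-\nu\}$ contains $0$. Otherwise, some tangent direction would have positive inner product with every element of this compact set. A short step from $r$ in that direction would stay in $W$, by compactness of $M$, and would increase $e_\phi\cdot x$.

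Hence $q_0\nu=\sum_{i\ge1}q_i\nu_i$ for finitely many $\nu_i\in\mathcal N$ and nonnegative weights $q_0,q_1,\dots$ of total one. The triangle inequality gives $q:=\sum_{i\ge1}q_i\ge q_0$, so $q>0$. Each $x\in W$ satisfies $\sin\theta\,\nu_i\cdot x\ge c(1-r\cdot x)$, and therefore

$$q_0\sin\theta\;\nu\cdot x\ge q\,c\,(1-r\cdot x).$$

Taking $x=N\ne r$ shows that $q_0>0$. Dividing by $q_0$ now gives $m\cdot x\ge c$ on $W$.

Since also $r\in W$, the spherical triangle inequality gives, for every $s$,

$$\arcsin(e_{\phi+s}\cdot r)\le\xi(\phi+s)\le\theta+\arcsin(e_{\phi+s}\cdot m).$$

At $s=0$ both bounds have value $\eta$ and derivative $\sin\gamma$. This proves the formula for $\xi'$.

By reflection, assume $\gamma\ge0$. The lower bound exceeds $\eta$ for $0<s<2\beta(\eta,\gamma)$. The upper bound is below $\eta$ for $-2\beta(\theta-\eta,\gamma)<s<0$. Neither interval contains a multiple of $2\pi/n$, because $\xi(\phi+2\pi j/n)=\eta$. Thus the $n$ translates of each interval are disjoint, and (8) follows. ∎

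**Lemma 6.** *We have*

$$J:=2\pi\theta+\int_0^\theta\!\!\int_0^{\pi/2}(2\pi-2n\Sigma(\eta,\lambda))_+\,d(\sec\lambda)\,d\eta=L(K_n)\,\tau_n .\tag{9}$$

*Proof.* For fixed $\eta\in(0,\theta)$, the function $\Sigma$ increases from $0$ to $\pi-\theta>\pi/n$. It therefore equals $\pi/n$ at a unique $\lambda_*(\eta)$, which is smooth in $\eta$. Since $\pi/n\le\pi/2$, we have $\sin^2\lambda_*\le\tan\eta\tan(\theta-\eta)$. In particular, $\lambda_*\to0$ at both ends of $(0,\theta)$.

Let $\Omega=\{0<\lambda<\lambda_*(\eta)\}$ and abbreviate $\beta=\beta(\eta,\lambda)$. Integration by parts in $\lambda$, followed by the symmetry $\eta\leftrightarrow\theta-\eta$, gives

$$J=2n\iint_\Omega\sec\lambda\;\partial_\lambda\Sigma\,d\eta\,d\lambda=4n\iint_\Omega\sec\lambda\;d\eta\wedge d\beta .$$

Take $\phi=0$ and $\gamma=\lambda$ in (7), and let $a,b$ be the polar angles of $r,m$. The azimuth of $r$ is $\beta$. Thus $\sin\eta=\sin a\cos\beta$ and $\cos a=\cos\eta\cos\lambda$, whence

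$$\sec\lambda\;d\eta\wedge d\beta=\cos\beta\;da\wedge d\beta=-d(\sin\beta\,da).$$

Apply Green's theorem to the part of $\Omega$ between two vertical lines, and let these approach $\eta=0$ and $\eta=\theta$. Their contributions vanish because $\lambda_*\to0$. On the lower boundary $\beta=0$. Hence $J=4n\int\sin\beta\,da$ along the upper boundary, where $a$ runs from $0$ to $\theta$.

On that boundary, the azimuths of $r$ and $m$ differ by $\pi-\Sigma=\pi-\pi/n$. The relation $r\cdot m=c$ is therefore (2). Moreover, $\hat r$ and $\hat m$ have the same second coordinate $\tan\lambda$, so $A\sin\beta=B\sin(\pi/n-\beta)$. This gives $\sin\beta=B\sin(\pi/n)/\ell$. Since $L(K_n)=2n\epsilon\sin(\pi/n)$, we obtain (9). ∎

*Proof of Theorem 3.* By Lemma 4, it remains to show that any period $T$ guaranteed by a mode-preserving control is at most $\tau_n$.

Pass to the frame rotating about $N$ at rate $1+u_z$. The domain $\mathcal D$ is unchanged. The dynamics become $\dot x=\omega\times x$ with $\omega(t)\in K(t)$, a continuously rotating copy of $K_n$.

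Let $W_t$ be the set of states at time $t$ from which every trajectory is in $\mathcal D$ at time $T$. Each uncertainty generates a rotation, so $W_t$ is an intersection of caps of radius $\theta$. It inherits the $n$-fold symmetry of $K_n$. For $s\le t$, every trajectory starting in $W_s$ at time $s$ is in $W_t$ at time $t$. As the zero uncertainty is admissible,

$$N\in W_0\subset W_s\subset W_t\subset W_T=\mathcal D .$$

Let $\xi(t,\phi)$ and $\gamma(t,\phi)$ be the quantities of Lemma 5 for $W_t$. If $\xi=0$ or $\xi=\theta$, the point $r$ with $\gamma=0$ is a maximizer, and we set $\gamma=0$. The function $\xi$ is nondecreasing in $t$ and continuous in $\phi$. It is therefore Borel, and so is $\gamma$, by the derivative formula.

Start at the maximizer $r$ at time $t$, and apply an uncertainty that is constant in the original frame. If its current value is $\omega\in K(t)$, the initial derivative of $\arcsin(e_\phi\cdot x)$ is

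$$\frac{\omega\cdot(r\times e_\phi)}{\cos\xi}=\cos\gamma\;\omega\cdot e'_\phi .$$

The trajectory remains in the safe sets. Consequently, wherever the derivative exists,

$$\partial_t\xi\ge\cos\gamma\max_{\omega\in K(t)}\omega\cdot e'_\phi .$$

Multiply by $\sec\gamma$ and integrate. Using $0\le\xi\le\theta$, we get

$$L(K_n)\,T\le\iint\sec\gamma\;\partial_t\xi\,dt\,d\phi\le2\pi\theta+\int_0^{\pi/2}\Big(\iint_{|\gamma|>\lambda}\partial_t\xi\,dt\,d\phi\Big)d(\sec\lambda).\tag{10}$$

Fix $\lambda>0$, and let

$$E=\{(\xi(t,\phi),\phi):|\gamma(t,\phi)|>\lambda\}.$$

This is a Borel image of a Borel set, so it is Lebesgue measurable. Every nondecreasing function $G$ satisfies $\int_SG'\le|G(S)|$ for Borel $S$, as one sees by covering $G(S)$ with intervals. The inner integral in (10) is therefore at most $|E|$.

Consider a nonempty section $E_\eta=\{\phi:(\eta,\phi)\in E\}$. Let $S$ be the set of times at which some $\phi$ has $\xi(t,\phi)=\eta$ and $|\gamma(t,\phi)|>\lambda$. Define

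$$E^+=\bigcap_{t\in S}\{\phi:\xi(t,\phi)>\eta\},\qquad E^-=\bigcap_{t\in S}\{\phi:\xi(t,\phi)<\eta\}.$$

Both families are monotone in $t$, so each intersection can be taken along a monotone sequence of times. By (8),

$$|E^+|\ge2n\beta(\eta,\lambda),\qquad |E^-|\ge2n\beta(\theta-\eta,\lambda).$$

The sets $E_\eta$, $E^+$ and $E^-$ are pairwise disjoint. Thus every section, empty or not, satisfies

$$|E_\eta|\le(2\pi-2n\Sigma(\eta,\lambda))_+ .$$

Integrating over $\eta$ and substituting in (10) gives $L(K_n)T\le J$. By Lemma 6, $T\le\tau_n$. ∎

### B. Proof of Theorem 1

Put $h(x,y)=\max_{V\in\mathcal K}\operatorname{Im}\langle y|V|x\rangle$. This function is positively homogeneous in each argument and Lipschitz on bounded sets. Let $\mathcal G$ be the compact connected group of unitaries commuting with $P$. For any control, $\varphi=U^\dagger\psi$ satisfies

$$i\dot\varphi=U^\dagger H_\Delta U\varphi .\tag{11}$$

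Hence $\varphi$ has a Lipschitz constant depending only on $\mathcal K$.

*Lower bound.* Choose 1-periodic Lipschitz loops $Z_j$ in $\mathcal G$, with $Z_j(0)=I$, whose occupation measures converge weakly to Haar measure. To construct them, approximate Haar measure by finitely supported measures, dwell at the atoms, and move quickly between them. By equicontinuity,

$$\int_0^1h(Z_j(s)x,Z_j(s)y)\,ds\longrightarrow w\|x\|\|y\|\tag{12}$$

uniformly for $x,y$ in the unit balls of the ranges of $P,Q$.

The propagator $U_j(t)=Z_j(jt)$ is produced by the bounded mode-preserving control $i\dot U_jU_j^\dagger-H_0$. Under this control, $p=\|Q\psi\|^2=\|Q\varphi\|^2$ obeys

$$\dot p=2\operatorname{Im}\langle U_jQ\varphi|H_\Delta|U_jP\varphi\rangle\le2h(U_jP\varphi,U_jQ\varphi).$$

Suppose that $T<\theta/(2w)$ and that none of these controls guarantees $T$. Choose a violating trajectory $\varphi_j$ for each $j$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly. Its limit has $p(0)=0$ and $\max_{[0,T]}p\ge p_0$.

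On each interval of length $1/j$, the vector $\varphi_j$ changes by $O(1/j)$. Thus (12) gives, for the limit,

$$p(t)-p(s)\le2w\int_s^t\sqrt{p(1-p)}\,dt'\qquad(s\le t).$$

The derivative of $\arcsin\sqrt p$ is therefore at most $w$ almost everywhere on $\{0<p<1\}$. This implies $\arcsin\sqrt p\le wT<\theta/2$, a contradiction.

*Upper bound.* Put $\sigma=\sqrt{p_0}$. All implicit constants below depend only on $\mathcal K$ and $P$. Suppose a control guarantees a period $T\le\theta/w$, so that $T=O(\sigma)$. For an initial state $f$ in the sliding mode, (11) gives

$$\varphi(t)=f-i\int_0^tU^\dagger H_\Delta Uf\,ds+O(\sigma^2).\tag{13}$$

Since $\|Q\psi(t)\|\le\sigma$, it follows that $QU(t)P=O(\sigma)$. By unitarity, $PUQ$ and $QUP$ have the same Hilbert–Schmidt norm. For small $\sigma$, polar decomposition of the two diagonal blocks therefore gives a continuous $\tilde U(t)\in\mathcal G$ with $U=\tilde U+O(\sigma)$.

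For a unit vector $g$ in the range of $Q$, choose $H_\Delta(t)$ measurably so that it attains $h(U(t)f,U(t)g)$. By (13),

$$\sigma\ge\operatorname{Re}\langle\tilde U(T)g|\psi(T)\rangle=\operatorname{Re}\langle\tilde U(T)g|U(T)f\rangle+\int_0^Th(\tilde Uf,\tilde Ug)\,dt+O(\sigma^2).$$

Average over $f$ and $g$. The first term on the right has mean zero, and the integrand has mean $w$. Thus $wT\le\sigma+O(\sigma^2)$.

As $\sigma\le\theta/2$, this excludes $T=\theta/w$ for small $p_0$. It also excludes longer periods, since a control guaranteeing one period guarantees all shorter ones. The upper bound follows. ∎

### C. Proof of Theorem 2

In the two-level model, $w=L(K)/(4\pi)$ by the perimeter formula. In (b), $w=\frac\epsilon2\mathbb E|\langle g|1\rangle|=\epsilon c_d/2$. Indeed, $|\langle g|1\rangle|^2$ has the $\mathrm{Beta}(1,d-2)$ law for $d>2$ and equals one for $d=2$. Theorem 1 gives both lower bounds. For the upper bounds, let an arbitrary control guarantee $T$.

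*(a)* We use a spherical Crofton functional. For a nonempty compact set $X$ in the open northern hemisphere, define

$$\tan\rho(\phi)=\max_{x\in X}e_\phi\cdot\hat x,\qquad \Pi(X)=\int_0^{2\pi}\sin\rho\,d\phi .$$

The point $\sin s\,N-\cos s\,e_\phi$, where $|s|<\pi/2$, has nonnegative inner product with all of $X$ exactly when $s\ge\rho(\phi)$. The set of such points has area $2\pi-\Pi(X)$. Thus $\Pi$ is rotation invariant and monotone under inclusion. Also $\Pi(\{N\})=0$ and $\Pi(\mathcal D)=2\pi\sin\theta$.

Let $X_t\subset\mathcal D$ be the closure of the reachable set at time $t$. Each later reachable set contains a rotated copy of $X_t$, so $\Pi(X_t)$ is nondecreasing. After the nominal rotation on $[t,t+s]$ is undone, $X_{t+s}$ contains a point $x+s\,\omega\times x+o(s)$ for each $x\in X_t$ and $\omega\in K$. With $v=\omega\times N$, the corresponding velocity of $\hat x$ is $v+(v\cdot\hat x)\hat x$.

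For almost every $\phi$, the maximizer in the definition of $\rho$ satisfies $\hat x=\tan\rho\,e_\phi+(\tan\rho)'e'_\phi$, and the support point of $K$ in direction $e'_\phi$ gives $v=ke_\phi+k'e'_\phi$. With these choices, the lower right derivative of $\sin\rho(\phi)$ in $s$ is at least

$$\cos^3\!\rho\,[k+(v\cdot\hat x)\tan\rho]=k\cos\rho-k'(\cos\rho)' .$$

The difference quotients are uniformly bounded below. Fatou's lemma, integration by parts and $|\rho|\le\theta$ give, for almost every $t$,

$$\frac d{dt}\Pi(X_t)\ge\int\cos\rho\;(k+k'')(d\phi)\ge L(K)\cos\theta .$$

Hence $TL(K)\cos\theta\le2\pi\sin\theta$.

*(b)* Put $\vartheta=\theta/2<\pi/6$ and $v_i(t)=U(t)^\dagger|i\rangle$ for $i=0,1$. Every trajectory satisfies

$$|\langle v_0|\varphi\rangle|\ge\cos\vartheta,\qquad |\langle v_1|\varphi\rangle|\le\sin\vartheta .$$

The zero uncertainty gives $\varphi\equiv|0\rangle$. The triangle inequality for the angle between rays then yields $|\langle v_0(T)|v_0(t)\rangle|\ge\cos2\vartheta$. If $g$ is uniform on the unit sphere of $v_0(T)^\perp$, it follows that

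$$\mathbb E|\langle g|v_0(t)\rangle|\le c_d\sin2\vartheta,\qquad \mathbb E|\langle g|v_1(t)\rangle|\ge c_d\cos2\vartheta .\tag{14}$$

Write $H_\Delta=z|1\rangle\langle0|+\bar z|0\rangle\langle1|$, where $|z|\le\epsilon/2$. For fixed $g$, choose

$$z=\frac{i\epsilon}{2}\,e^{-i\arg\langle g|v_1\rangle}\,\frac{\overline{\langle v_0|\varphi\rangle}}{\max(|\langle v_0|\varphi\rangle|,\cos\vartheta)},$$

with $\arg0=0$. This rule is measurable in time and Lipschitz in $\varphi$, so it generates an admissible uncertainty. By (11),

$$\frac d{dt}\operatorname{Re}\langle g|\varphi\rangle\ge\frac\epsilon2\big(\cos\vartheta\,|\langle g|v_1\rangle|-\sin\vartheta\,|\langle g|v_0\rangle|\big).$$

The final value of $\operatorname{Re}\langle g|\varphi\rangle$ is at most $\sin\vartheta$, and its initial value has mean zero. Integrating and using (14), we obtain

$$\sin\vartheta\ge\tfrac12\epsilon\,c_d\,T\cos3\vartheta .$$

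Since $\sin\vartheta=\sqrt{p_0}$ and $\cos3\vartheta=(1-4p_0)\sqrt{1-p_0}$, this is the stated bound. ∎

## V. CONCLUSIONS

Control between measurements can lengthen the measurement period even when the uncertainty varies arbitrarily fast. For small failure probabilities, the best open-loop period is determined to leading order by the mean width $w$, provided $w>0$. For two levels, regular polygonal uncertainties and $p_0<1/2$, formulas (3) and (4) give the exact optimum among mode-preserving controls.

Several problems remain open: 1) the exact value of $T^*$ when the control may move the nominal state; 2) the exact value of $T_S^*$ for general planar sets or for $p_0>1/2$; 3) the effect of amplitude limits and control errors, especially on the gain from additional levels.

## APPENDIX: COMPARISON WITH $T^{(1)}$ AND $T^{(2)}$

The double integral in (9) is positive. Hence

$$\tau_n>\frac{2\pi\theta}{L(K_n)}=\frac{\pi}{n\sin(\pi/n)}\,T^{(1)},$$

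and in particular $\tau_2>\frac\pi2T^{(1)}$.

When $T^{(2)}$ is defined, the inequality $\arcsin y\le\pi y/2$ on $[0,1]$ gives

$$T^{(2)}=\frac{2}{\sqrt{1+\epsilon^2}}\arcsin\frac{\sqrt{(1+\epsilon^2)p_0}}{\epsilon}\le\frac{\pi\sqrt{p_0}}{\epsilon}<\frac\pi2T^{(1)}.$$

Finally, for $n=2$ we have $\cos b=\cos\theta/\cos a$. As $\theta\to\pi/2$, the integrand $B/\ell\le1$ in (3) tends to $1$ for each fixed $a<\pi/2$. Dominated convergence gives $\tau_2\to\pi/\epsilon$, so $\tau_2/T^{(1)}\to2$. ∎
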